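\documentclass[numbers,3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{enumitem}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newdefinition{defn}[thm]{Definition}
\newdefinition{exmp}[thm]{Example}
\newdefinition{rem}[thm]{Remark}
\DeclareMathOperator{\trdeg}{trdeg}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\kk}{\Bbbk}

\begin{document}
\begin{frontmatter}
\title{Computing all identifiable functions of real parameters\\ for rational ODE models with inequality constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The parameters and initial states of an ODE model are usually real and subject to inequalities. Existing algorithms for finding all identifiable functions work over the complex numbers and return rational functions. Under constraints, these can miss part or all of what an experiment determines. We solve the real problem for rational models whose unknowns range over an open semialgebraic set, with identifiability understood almost everywhere. We prove that there is one semialgebraic map such that the measurable functions identifiable from a single experiment are exactly the functions of this map. For models and constraints with algebraic coefficients, we give an algorithm that computes it. The theorem rests on showing that the transitive closure of indistinguishability is semialgebraic on a dense open set, even though chains of unbounded length may be needed. We also compute the functions identifiable from finitely many experiments, and show that $\ell+1$ experiments suffice for a model with $\ell$ parameters. If piecewise affine outputs or equality constraints are allowed, the existence of a nonconstant identifiable function becomes undecidable.
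\end{abstract}
\begin{keyword}
parameter identifiability\sep inequality constraints\sep multiple experiments\sep semialgebraic sets\sep transitive closure
\end{keyword}
\end{frontmatter}

\section{Introduction}

A function of the parameters of an ODE model is structurally identifiable if exact observation of the inputs and outputs determines its value. When some parameters are not identifiable, one wants a description of everything that is. Ovchinnikov, Pillay, Pogudin, and Scanlon~\cite{OPPS} gave an algorithm that finds generators of the field of identifiable rational functions of any rational model, with the parameters and initial states ranging over $\C$.

In applications, the unknowns are real and constrained: rates and concentrations are positive, fractions are below one, and so on. This changes the form of the answer.
\begin{itemize}[itemsep=0pt,topsep=3pt]
\item A function such as $\max(\theta,1)$ can be identifiable when no nonconstant rational function is (Example~\ref{ex:max}).
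\item The number of independent identifiable quantities can change from one region of the parameter space to another (Section~\ref{sec:sf}).
\item The sign of a parameter can be identifiable when the parameter does not occur in the input-output equations (Example~\ref{ex:sign}).
\end{itemize}

The algorithms we know for finding all identifiable or observable functions, including the recent ones in~\cite{DP,DPR}, return fields of rational functions and do not take inequalities into account. Constraints can be included when one tests \emph{given} parameters or functions, by deciding a statement about semialgebraic sets; see, for example, \cite{VO}. Such a test does not say which functions to try or when a list is complete.

The obstacle comes from the unknown initial state. Call two parameter vectors linked if they produce the same output from some admissible initial states. This relation is semialgebraic but not transitive, and an identifiable function must be constant along chains of links. Over $\C$, the chain construction stabilizes, which is why the field intersection algorithm of~\cite{Binder} and~\cite[Appendix~B]{OPPS} terminates. Over $\R$, it need not stabilize (Section~\ref{sec:long}). Transitive closures of semialgebraic relations can encode arbitrary computations, and the theory of semialgebraic quotients~\cite{Sch} applies only once the closure is known to be semialgebraic.

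This leaves the real versions of the two problems treated in~\cite{OPPS}:
\begin{enumerate}[label=(Q\arabic*),itemsep=0pt,topsep=3pt]
\item\label{q1} Do the functions identifiable from one experiment under constraints have a finite description, and can it be computed?
\item\label{q2} What do further experiments add, and how many are needed?
\end{enumerate}
We answer both for rational models whose unknowns range over an open semialgebraic set. Identifiability is required almost everywhere, and the algorithmic statements assume algebraic coefficients.
\begin{itemize}[itemsep=0pt,topsep=3pt]
\item Theorem~\ref{thm:se} answers~\ref{q1}. There is a semialgebraic map $\eta$ such that an arbitrary measurable function of the parameters is identifiable if and only if it is a function of $\eta$. Algorithm~\ref{alg} computes $\eta$. In particular, one can decide whether a model has any nonconstant identifiable function, and whether a given list of semialgebraic functions is complete.
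\item Theorem~\ref{thm:me} answers~\ref{q2}. The same algorithm finds the functions identifiable from finitely many experiments. For $\ell$ parameters, $\ell+1$ experiments suffice, whatever the open constraint set is.
\item Proposition~\ref{prop:undec} shows that neither rationality nor openness can be dropped. Without either one, the existence of a nonconstant identifiable function is undecidable.
\end{itemize}
Initial states may be unknown, known, or partly known. The algorithm uses quantifier elimination repeatedly; we give no complexity bound and have not implemented it.

The proof has three parts. Approximate limits turn identities that hold almost everywhere into identities that hold on every link. Links that move continuously are then absorbed by a quotient of smaller dimension, using a real form of the chain arguments behind the orbit theorem~\cite{Sus73} and algebraic quotients~\cite[Section~IV.4]{Kol}. The remaining links are local algebraic transformations, which could in principle have infinite orbits. The central step, Proposition~\ref{prop:finite}, bounds their generic orbits. It relies on the fact used for termination in~\cite[Appendix~B]{OPPS}: the field of the parameters is algebraically closed in the field of all the unknowns.

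Section~\ref{sec:prelim} fixes the setting. Sections~\ref{sec:se} and~\ref{sec:me} state the results, and Section~\ref{sec:ex} contains examples. The proofs are in \ref{app:proofs} and \ref{app:collapse}. The hypotheses are discussed in \ref{app:disc}.

\section{Basic notions and notation}\label{sec:prelim}

\subsection{Background from real algebraic geometry}

Fix a countable real closed field $\kk\subset\R$ that contains the coefficients of the model and of the constraints. In algorithmic statements, $\kk$ is the field of real algebraic numbers. Semialgebraic sets and maps are defined over $\kk$ unless we say otherwise. \emph{Nash} means semialgebraic and analytic.

We use quantifier elimination, cylindrical decomposition into Nash cells, and their standard consequences~\cite{BCR,BPR}. A semialgebraic set has finitely many connected components. A semialgebraic map has a semialgebraic section over its image and, if its domain is a Nash manifold, is Nash on a dense open subset. All these objects, as well as dimensions, can be computed.

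A point $a$ of a Nash manifold of dimension $m$ is \emph{generic} if $\trdeg_{\kk}\kk(a)=m$. Equivalently, it lies in no semialgebraic subset of smaller dimension. Almost all points are generic, and Nash submersions take generic points to generic points. So a semialgebraic condition holds almost everywhere if and only if it holds at all generic points.

\begin{lem}\label{lem:norm}
Let $q$ be a semialgebraic map on a Nash manifold $M$. There are finitely many disjoint open semialgebraic sets $M_i$ with dense union such that $q|_{M_i}$ is a Nash submersion with connected fibers onto a Nash cell $C_i$. Any two of the $C_i$ are equal or disjoint.
\end{lem}

\begin{proof}
Shrink $M$ so that $q$ is Nash. Take a cylindrical decomposition adapted to the graph of $q$, with the target coordinates first, and keep the cells of the graph of dimension $\dim M$.
\end{proof}

To \emph{normalize} $q$ is to restrict it to $\bigcup M_i$ and give each $M_i$ its own copy of $C_i$ as a target. We identify this copy with an open subset of $\R^{\dim C_i}$. Normalization only makes the fibers smaller.

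\subsection{Identifiability under constraints}

We consider models
\begin{equation}\label{eq:model}
x'=f(x,\mu,u),\qquad y=g(x,\mu,u),\qquad x(0)=\xi(\mu,z),
\end{equation}
with states $x$, inputs $u$, outputs $y$, and parameters $\mu\in\R^\ell$. The vector $z\in\R^n$ holds the unknowns that belong to one experiment. The case $\xi=z$ is the setting of~\cite{HOPY,OPPS}. The entries of $f,g,\xi$ are rational functions over $\kk$. We assume that a common denominator $\Delta$ of $f$ and $g$ does not vanish identically at $x=\xi$.

The \emph{admissible set} is a nonempty open semialgebraic set $\Omega\subset\R^\ell\times\R^n$, for instance the positive orthant. We write $\pi(\mu,z)=\mu$ and $\Theta=\pi(\Omega)$. A real analytic input is \emph{generic} if the numbers $u_i^{(j)}(0)$ are algebraically independent over $\kk$.

\begin{defn}\label{def:id}
Fix a generic input. A Lebesgue measurable function $h\colon\Theta\to\R$ is \emph{identifiable on $\Omega$} if there is a Borel function $H$ such that
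\[
h(\mu)=H\bigl(y(0),y'(0),y''(0),\dots\bigr)\quad\text{for almost all }(\mu,z)\in\Omega.
\]
More generally, $h$ is \emph{determined by} a map $\psi$ on $\Omega$ if $h\circ\pi=H\circ\psi$ almost everywhere for some Borel function $H$.
\end{defn}

In probabilistic terms, the identifiable functions make up the common part, in the sense of G\'acs and K\"orner~\cite{GK}, of the parameters and the data.

The next lemma replaces the output by a rational map. It is an algebraic form of the universal input theorem~\cite{Sus79}; for $\xi=z$, compare the observation field computed in~\cite{DPR}. We include a proof in \ref{app:input}.

\begin{lem}\label{lem:input}
There is a tuple $\varphi$ of elements of $\kk(\mu,z)$, computable from the model, with the following property. For every generic input, there is a nonempty Zariski open subset of $\C^{\ell+n}$ in which two points give the same output if and only if they give the same value of $\varphi$. A function is identifiable on $\Omega$ if and only if it is determined by $\varphi$.
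\end{lem}

In particular, Definition~\ref{def:id} does not depend on the generic input.

\section{Main result: one experiment}\label{sec:se}

\subsection{Preparation for Theorem~\ref{thm:se}}

Let $e=\trdeg_{\kk}\kk(\varphi)$, and let $Y$ be the regular locus of the real Zariski closure of the image of $\varphi$. Let $\Omega^\circ$ be the set of points of $\Omega$ at which $\varphi$ is defined, has rank $e$, and takes a value in $Y$. This set is open and of full measure, and $\varphi\colon\Omega^\circ\to Y$ is a Nash submersion. Put $\Theta^\circ=\pi(\Omega^\circ)$.

\begin{defn}
A \emph{link} is a point of
\[
\Lambda=\{(\omega,\tilde\omega)\in\Omega^\circ\times\Omega^\circ \mid \varphi(\omega)=\varphi(\tilde\omega)\}.
\]
Its \emph{ends} are $p_1(\omega,\tilde\omega)=\pi(\omega)$ and $p_2(\omega,\tilde\omega)=\pi(\tilde\omega)$. We write $\approx$ for the smallest equivalence relation on $\Theta^\circ$ under which the two ends of every link are equivalent.
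\end{defn}

The set $\Lambda$ is a Nash manifold of dimension $2(\ell+n)-e$, and $p_1,p_2$ are submersions.

\subsection{Statement of the result}

\begin{thm}[One experiment]\label{thm:se}
For every rational model~\eqref{eq:model} and every nonempty open semialgebraic set $\Omega$, there are a dense open semialgebraic set $\Theta^*\subset\Theta^\circ$ and a Nash map $\eta\colon\Theta^*\to\R^s$, for some $s$, such that:
\begin{enumerate}[label=\textup{(\roman*)},itemsep=0pt,topsep=3pt]
\item for $\mu,\tilde\mu\in\Theta^*$, we have $\mu\approx\tilde\mu$ if and only if $\eta(\mu)=\eta(\tilde\mu)$;
\item a measurable function $h$ is identifiable on $\Omega$ if and only if $h=G\circ\eta$ almost everywhere for some Borel function $G$.
\end{enumerate}
If the model and $\Omega$ have algebraic coefficients, Algorithm~\ref{alg} computes $\Theta^*$ and $\eta$.
\end{thm}

\begin{rem}\label{rem:any}
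The proof uses nothing about $\varphi$ except that it is rational. The theorem and the algorithm therefore describe the functions of $\mu$ determined by any rational map of $(\mu,z)$ on $\Omega$.
\end{rem}

\subsection{The algorithm}

Call a map on a subset of $\Theta^\circ$ \emph{sound} if each of its fibers lies in one class of $\approx$. The algorithm maintains a sound map $q$ on the set $W$ of parameters not yet treated. In each round, some classes are completed, and the dimension of the image of $q$ is lowered on the others. The dimension is lowered by the following lemma, proved in \ref{app:collapse}.

\begin{lem}\label{lem:collapse}
Let $S$ be a connected Nash manifold, and let $\alpha\colon S\to\R^d$ and $\beta\colon S\to\R^{d'}$ be Nash submersions with $\ker d\beta\not\subset\ker d\alpha$ at some point. Let $\equiv$ be the equivalence relation on $S$ generated by the fibers of $\alpha$ and the fibers of $\beta$. One can construct a semialgebraic map $\kappa$ on a dense open subset of $\alpha(S)$, with image of dimension less than $d$, such that $\kappa(\alpha(s))=\kappa(\alpha(t))$ implies $s\equiv t$.
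\end{lem}

When maps are combined below, values coming from different maps or different rounds are kept distinct by attaching labels.

\begin{algorithm}[H]
\caption{All identifiable functions on an admissible set}\label{alg}
\begin{description}[itemsep=0pt]
\item[Input] A model~\eqref{eq:model} and an admissible set $\Omega$ with algebraic coefficients.
\item[Output] The set $\Theta^*$ and the map $\eta$ of Theorem~\ref{thm:se}.
\end{description}
\begin{enumerate}[label=\textbf{(Step~\arabic*)},leftmargin=*,itemsep=2pt]
\item Compute $\varphi$ and $\Lambda$. Set $W:=\Theta^\circ$ and $q:=\mathrm{id}$.
\item For $d=\ell,\ell-1,\dots,0$:
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item Replace $W$ by its interior. Normalize $q$, shrinking $W$ accordingly. Let $Q_d$ be the union of the $d$-dimensional components of the target.
\item On the set of links with both ends in $W$, put $\alpha=q\circ p_1$ and $\beta=q\circ p_2$. Consider the connected components of this set that $\alpha$ maps into $Q_d$. Call such a component \emph{rigid} if $\ker d\beta\subset\ker d\alpha$ at all its points, and \emph{loose} otherwise.
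\item Let $T$ be the relation on $Q_d$ formed by the diagonal and the pairs $(\alpha(\lambda),\beta(\lambda))$ with $\lambda$ in a rigid component. Compute its powers under composition until $T^{j+1}(b)=T^j(b)$ for almost all $b\in Q_d$. Set $T^*:=T^j$.
\item Apply Lemma~\ref{lem:collapse} to each loose component. Combine the resulting maps into one map $\kappa$ on the union $B\subset Q_d$ of their domains, using the first available map at each point.
\item For $\mu\in W$ with $b=q(\mu)\in Q_d$: if $T^*(b)$ meets $B$, redefine $q(\mu):=\kappa(\min(T^*(b)\cap B))$. Otherwise, set $\eta(\mu):=\min T^*(b)$ and remove $\mu$ from $W$. The minima are lexicographic.
\end{enumerate}
\item Return a dense open set $\Theta^*$ on which $\eta$ is defined and Nash, together with $\eta|_{\Theta^*}$.
\end{enumerate}
\end{algorithm}

The sets $T^j(b)$ are finite, because in a rigid component $\beta$ is constant on each connected component of a fiber of $\alpha$. The main issue is whether Step~2(c) stops. This is settled by Proposition~\ref{prop:finite}.

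\begin{exmp}\label{ex:max}
The model
\begin{equation}\label{eq:toy}
x'=0,\qquad y_1=x,\qquad y_2=\theta x+\theta^2,\qquad x(0)=z
\end{equation}
is the example of non-identifiability used in~\cite[Section~4]{OPPS}. Take $\Omega=\{\theta>-1,\ z>0\}$ and $\varphi=(z,\theta z+\theta^2)$. The links with $\tilde\theta=\theta$ form rigid components. The links with $\tilde\theta=-\theta-z$ form loose components, and their ends fill $(-1,1)$.

In the round $d=1$, the relation $T$ is equality. The points $\theta>1$ leave $W$ with $\eta=\theta$, and $q$ takes finitely many values on what remains. Any two points of $(-1,1)$ are linked to a common point near $-1$, so the round $d=0$ merges these values. The identifiable functions are thus exactly the functions of
\[
\max(\theta,1)=\max\Bigl(\tfrac12\bigl(\sqrt{y_1^2+4y_2}-y_1\bigr),\,1\Bigr).
\]
No nonconstant rational or analytic function is among them.
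\end{exmp}

\section{Main result: several experiments}\label{sec:me}

\subsection{Preparation for Theorem~\ref{thm:me}}

In $N$ experiments, the parameters are shared, while each experiment has its own $z_i$ and a generic input. The admissible set is
\[
\Omega_N=\{(\mu,z_1,\dots,z_N)\mid (\mu,z_i)\in\Omega\text{ for all }i\}.
\]
In view of Lemma~\ref{lem:input}, we call $h$ \emph{identifiable from $N$ experiments} if it is determined by $(\varphi(\mu,z_1),\dots,\varphi(\mu,z_N))$ on $\Omega_N$.

Consider the ideal of polynomial relations among the entries of $\varphi$ over $\kk(\mu)$. Let $c(\mu)$ be the tuple of coefficients of a reduced Gr\"obner basis of this ideal, so that $\kk(c)$ is its field of definition. The tuple $c$ does not depend on $\Omega$.

\subsection{Statement of the result}

\begin{thm}[Several experiments]\label{thm:me}
For a rational model~\eqref{eq:model} with $\ell$ parameters, a nonempty open semialgebraic set $\Omega$, and a measurable function $h$, the following are equivalent:
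\begin{enumerate}[label=\textup{(\roman*)},itemsep=0pt,topsep=3pt]
\item $h$ is identifiable from some finite number of experiments;
\item $h$ is determined by $(c(\mu),\varphi(\mu,z))$ on $\Omega$;
\item $h$ is identifiable from $\ell+1$ experiments.
\end{enumerate}
In \textup{(iii)}, one may replace $\ell+1$ by any $N_0\geqslant1$ such that the entries of $c$ are identifiable from $N_0$ experiments.
\end{thm}

\begin{rem}
Let $\xi=z$. By Lemma~\ref{lem:input}, an automorphism of $\C$ over $\kk$ that fixes the derivatives of a generic input and output also fixes the value of $\varphi$. So $\varphi$ is a rational function of these derivatives. The proof of Theorem~\ref{thm:me} then shows that $c$ is multi-experiment identifiable in the sense of~\cite{OPPS}. Hence the bounds on the number of experiments in~\cite[Section~4]{OPPS} and~\cite[Theorem~3.1]{OPPS2} can serve as $N_0$ (taken to be at least $1$). These bounds were proved for rational functions over $\C$; they now hold for all measurable functions on every admissible set.
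\end{rem}

\begin{exmp}\label{ex:sign}
Over $\C$, the coefficients of the input-output equations generate all multi-experiment identifiable functions~\cite[Section~4]{OPPS}. This fails under constraints, so $\varphi$ cannot be omitted from~(ii). For $x'=0$, $y=\theta x$, $x(0)=z>0$, the only input-output equation is $y'=0$, but the sign of $\theta$ is identifiable.
\end{exmp}

\subsection{Computational consequences}

By Remark~\ref{rem:any}, running Algorithm~\ref{alg} with $(c,\varphi)$ in place of $\varphi$ gives all functions identifiable from finitely many experiments.

\begin{cor}\label{cor}
For a model~\eqref{eq:model} and an admissible set with algebraic coefficients, one can:
\begin{enumerate}[label=\textup{(\roman*)},itemsep=0pt,topsep=3pt]
\item decide whether every identifiable function is almost everywhere constant;
\item decide whether every identifiable function is almost everywhere a function of a given semialgebraic map;
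\item compute the least number of experiments beyond which no new function becomes identifiable.
\end{enumerate}
\end{cor}

Part~(ii) decides, for example, whether the generators found over $\C$ miss anything on $\Omega$.

\section{Examples}\label{sec:ex}

The following examples are computed by hand.

\subsection{Slow-fast ambiguity with prior bounds}\label{sec:sf}

Consider the reaction $A\to B\to C$ as modeled in~\cite[Section~5.2]{OPPS}:
\[
x_A'=-k_1x_A,\qquad x_B'=k_1x_A-k_2x_B,\qquad x_C'=k_2x_B,\qquad \varepsilon_A'=\varepsilon_C'=0.
\]
The outputs are $x_C$, $\varepsilon_Ax_A+\varepsilon_Bx_B+\varepsilon_Cx_C$, $\varepsilon_A$, and $\varepsilon_C$. The parameters are $k_1,k_2,\varepsilon_B$. It is shown there that the field of identifiable functions is $\C(k_1+k_2,k_1k_2)$, and that the only ambiguity is
\[
(k_1,k_2,\varepsilon_B)\mapsto\bigl(k_2,\,k_1,\,\rho\varepsilon_B+(1-\rho)\varepsilon_A\bigr),\qquad \rho=k_1/k_2.
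\]
The matching change of states is $x_A\mapsto x_A+(1-\rho^{-1})x_B$, $x_B\mapsto\rho^{-1}x_B$.

Assume that all unknowns are positive and that, in suitable units, $\varepsilon_B<1<\varepsilon_A$. Put $w=1-\varepsilon_B$. The ambiguity takes $w$ to $\rho w-(1-\rho)(\varepsilon_A-1)$. For $a<b$, the points $(k_1,k_2,w)=(a,b,w)$ and $(b,a,\tilde w)$ can therefore give the same output precisely when $0<\tilde w<aw/b$. Positivity of the new state imposes no further condition, since $x_A$ can be large.

Thus, up to a null set, the points $(a,b,w)$ with $0<w<1$ and the points $(b,a,\tilde w)$ with $\tilde w<a/b$ form one class. Each point $(b,a,\tilde w)$ with $\tilde w>a/b$ is a class by itself. We obtain
\[
\eta=\begin{cases}(k_1,\,k_2,\,\varepsilon_B)&\text{if }k_2<k_1(1-\varepsilon_B),\\ (k_1+k_2,\,k_1k_2,\,0)&\text{if }k_2>k_1(1-\varepsilon_B).\end{cases}
\]
One experiment reveals which region the parameters lie in. In the first region it determines all three of them, and in the second only two functions of them.

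\subsection{Chains of unbounded length}\label{sec:long}

Take model~\eqref{eq:toy} with $\theta\in\R$ and $0<z<1$. Distinct values $\theta,\tilde\theta$ are linked if and only if $-1<\theta+\tilde\theta<0$. All values are equivalent, so only constants are identifiable. However, one link changes $|\theta|$ by less than $1$. No finite power of the link relation is therefore transitive, even almost everywhere.

\begin{thebibliography}{99}
\bibitem{BPR} S.~Basu, R.~Pollack, M.-F.~Roy, \emph{Algorithms in Real Algebraic Geometry}, 2nd ed., Springer, 2006.
\bibitem{Binder} A.~K.~Binder, \emph{Algorithms for Fields and an Application to a Problem in Computer Vision}, PhD thesis, Technische Universit\"at M\"unchen, 2009.
\bibitem{BBKPT} V.~D.~Blondel, O.~Bournez, P.~Koiran, C.~H.~Papadimitriou, J.~N.~Tsitsiklis, Deciding stability and mortality of piecewise affine dynamical systems, \emph{Theoret. Comput. Sci.} 255 (2001) 687--696.
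\bibitem{BCR} J.~Bochnak, M.~Coste, M.-F.~Roy, \emph{Real Algebraic Geometry}, Springer, 1998.
\bibitem{DP} A.~Demin, G.~Pogudin, Simple generators of rational function fields, arXiv:2602.10878, 2026.
\bibitem{DPR} A.~Demin, G.~Pogudin, C.~Rackauckas, Observable functions of rational ODE models and how to find them, arXiv:2609.06134, 2026.
\bibitem{Fed} H.~Federer, \emph{Geometric Measure Theory}, Springer, 1969.
\bibitem{GK} P.~G\'acs, J.~K\"orner, Common information is far less than mutual information, \emph{Problems Control Inform. Theory} 2 (1973) 149--162.
\bibitem{HOPY} H.~Hong, A.~Ovchinnikov, G.~Pogudin, C.~Yap, Global identifiability of differential models, \emph{Comm. Pure Appl. Math.} 73 (2020) 1831--1879.
\bibitem{Kol} J.~Koll\'ar, \emph{Rational Curves on Algebraic Varieties}, Springer, 1996.
\bibitem{OPPS} A.~Ovchinnikov, A.~Pillay, G.~Pogudin, T.~Scanlon, Computing all identifiable functions of parameters for ODE models, \emph{Systems Control Lett.} 157 (2021) 105030; arXiv:2004.07774.
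\bibitem{OPPS2} A.~Ovchinnikov, A.~Pillay, G.~Pogudin, T.~Scanlon, Multi-experiment parameter identifiability of ODEs and model theory, \emph{SIAM J. Appl. Algebra Geom.} 6 (2022) 339--367; arXiv:2011.10868.
\bibitem{Sch} C.~Scheiderer, Quotients of semi-algebraic spaces, \emph{Math. Z.} 201 (1989) 249--271.
\bibitem{Son} E.~D.~Sontag, For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification, \emph{J. Nonlinear Sci.} 12 (2002) 553--583.
\bibitem{Sus73} H.~J.~Sussmann, Orbits of families of vector fields and integrability of distributions, \emph{Trans. Amer. Math. Soc.} 180 (1973) 171--188.
\bibitem{Sus79} H.~J.~Sussmann, Single-input observability of continuous-time systems, \emph{Math. Systems Theory} 12 (1979) 371--393.
\bibitem{VO} N.~Verdi\`ere, S.~Orange, A systematic approach for doing an a priori identifiability study of dynamical nonlinear models, \emph{Math. Biosci.} 308 (2019) 105--113.
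\end{thebibliography}

\appendix

\section{Proofs of the main results}\label{app:proofs}

\subsection{Reduction to a rational map}\label{app:input}

\begin{proof}[Proof of Lemma~\ref{lem:input}]
Let $U$ be the set of indeterminates $u_i^{(j)}$. Introduce a second copy $\tilde x,\tilde\mu$ of the states and parameters, and write $\tilde f,\tilde g,\tilde\Delta$ for the corresponding copies of $f,g,\Delta$, with the same $u$. The Noetherian ring
\[
\kk(U)\bigl[x,\mu,\tilde x,\tilde\mu,(\Delta\tilde\Delta)^{-1}\bigr]
\]
has a derivation $D$ given by $Dx=f$, $D\tilde x=\tilde f$, $D\mu=D\tilde\mu=0$, and $Du_i^{(j)}=u_i^{(j+1)}$. Let $J_\nu$ be the ideal generated by the entries of $D^j(g-\tilde g)$ for $j\leqslant\nu$. Find $\nu$ with $J_\nu=J_{\nu+1}$. Then $J:=J_\nu$ is stable under $D$.

Write $\partial_{i,j}=\partial/\partial u_i^{(j)}$. For $j>\nu$, this derivation kills the generators of $J$, so it preserves $J$. Since $[\partial_{i,j},D]=\partial_{i,j-1}$ for $j\geqslant1$, every $\partial_{i,j}$ preserves $J$.

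Fix a generic input, with derivatives $U^*$ at $0$. Take two choices of initial state and parameters at which $\Delta$ does not vanish for this input. Suppose that their outputs have the same derivatives of order at most $\nu$ at $0$. Then all of $J$ vanishes at the corresponding point. Hence the outputs coincide. Moreover, the two specializations of each $D^jg$, as rational functions of $U$, have the same Taylor series at $U^*$, so they are equal. Conversely, equality of these rational functions for $j\leqslant\nu$ gives equality of the derivatives of order at most $\nu$.

Substitute $x=\xi$ into the entries of $D^jg$ for $j\leqslant\nu$. Write each result as a quotient of coprime polynomials in $U$ over $\kk(\mu,z)$, with one coefficient of the denominator equal to $1$. Let $\varphi$ list all the coefficients. On a nonempty Zariski open set, the specialized fractions are defined and remain reduced. There, two points give the same fractions if and only if they give the same $\varphi$. This proves the first claim.

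On the real points of this set, $\varphi$ is a function of $y(0),\dots,y^{(\nu)}(0)$, and each $y^{(j)}(0)$ is a function of $\varphi$. These functions are semialgebraic over $\R$, hence Borel. This proves the second claim.
\end{proof}

\subsection{Removing the null sets}

\begin{lem}\label{lem:precise}
Let $\Omega'\subset\Omega$ be open, semialgebraic, and of full measure. Let $\psi$ be a Nash submersion from $\Omega'$ to a finite disjoint union of Nash manifolds. A measurable function $h$ is determined by $\psi$ if and only if it agrees almost everywhere with a Borel function $h^*$ such that $h^*\circ\pi$ is constant on every fiber of $\psi$. In this case, one can take $h^*=h$ at all points where $h$ is continuous.
\end{lem}

\begin{proof}
Given $h^*$, take $H=h^*\circ\pi\circ\sigma$, where $\sigma$ is a semialgebraic section of $\psi$.

For the converse, recall that a measurable function $v$ on a manifold has approximate limit $a\in\R$ at a point if, for every $\varepsilon>0$, the set $\{|v-a|>\varepsilon\}$ has density zero at that point. Let $v^*$ be the approximate limit where it exists, and $0$ elsewhere. The function $v^*$ is Borel and does not change if $v$ is modified on a null set. It equals $v$ at points of continuity, and almost everywhere~\cite[2.9.12--2.9.13]{Fed}.

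Having density zero is invariant under diffeomorphisms. Also, $A\times\R^j$ has density zero at $(a,a')$ if and only if $A$ has density zero at $a$. A submersion $p$ is locally a projection, so $(v\circ p)^*=v^*\circ p$ at every point. If $h\circ\pi=H\circ\psi$ almost everywhere, we get
\[
h^*\circ\pi=(h\circ\pi)^*=(H\circ\psi)^*=H^*\circ\psi
\]
at every point of $\Omega'$.
\end{proof}

\subsection{Rigid links generate finite classes}

Consider one round of Algorithm~\ref{alg}. Assume that the image of $q$ has dimension at most $d$; this is verified in the proof of Theorem~\ref{thm:se}. On a rigid component, $\alpha$ has rank $d$, the rank of $\beta$ is at most $d$, and $\ker d\beta\subset\ker d\alpha$. So the two kernels are equal, and $\beta$ maps into $Q_d$. Consequently, reversing the links of a rigid component gives a rigid component, and $T$ is symmetric. We call the classes of the equivalence relation generated by $T$ the \emph{$T$-classes}.

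\begin{prop}\label{prop:finite}
There is an integer $M$ such that the $T$-class of every generic point of $Q_d$ has at most $M$ elements.
\end{prop}

\begin{proof}
For a tuple $a$ of complex numbers, $\overline{\kk(a)}$ denotes the algebraic closure of $\kk(a)$ in $\C$.

\emph{1. It is enough to use generic links.}
Let $b\in Q_d$ be generic, and let $(b,\tilde b)=(\alpha(\lambda),\beta(\lambda))$ with $\lambda$ in a rigid component. The connected component of $\alpha^{-1}(b)$ through $\lambda$ has dimension $\dim\Lambda-d$, and $\beta$ is constant on it. Since $\kk(b)$ is countable, this component contains a point of transcendence degree $\dim\Lambda-d$ over $\kk(b)$. That point is generic in $\Lambda$, and we replace $\lambda=(\omega,\tilde\omega)$ by it. Then $\omega$, $\tilde\omega$, $\tilde b$, and $v:=\varphi(\omega)=\varphi(\tilde\omega)$ are generic.

The map $(\alpha,\beta)$ has rank $d$ on the component, so $\trdeg_{\kk}\kk(b,\tilde b)=d$. Thus $\overline{\kk(b)}=\overline{\kk(\tilde b)}$. In particular, $(v,b)$ is algebraic over both $\kk(\omega)$ and $\kk(\tilde\omega)$, which gives
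\[
2(\ell+n)-e=\trdeg_{\kk}\kk(\omega,\tilde\omega)\leqslant 2(\ell+n)-\trdeg_{\kk}\kk(v,b).
\]
Since $\trdeg_{\kk}\kk(v)=e$, we conclude that
\begin{equation}\label{eq:acl}
\overline{\kk(b)}=\overline{\kk(\tilde b)}\subset\overline{\kk(v)}.
\end{equation}
By induction, all points of the $T$-class of $b$ are generic and have the same algebraic closure $A:=\overline{\kk(b)}$.

\emph{2. Two polynomials.}
Let $K$ be the field of rational functions of $(\mu,z)$ over $\kk$. Let $E$ be its subfield generated by the parameters, and $F$ its subfield generated by $\varphi$. Write $\overline E\subset\overline K$ for algebraic closures.

The coordinates of $q$, on the finitely many components of $W$, are algebraic functions of $\mu$. Choose a nonzero polynomial $P\in E[X]$ that all of them satisfy. Take the roots of $P$ in $\overline K$ that are algebraic over $F$, and let $\mathcal S$ be the finite set of all their conjugates over $F$. Put
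\[
P_F=\prod_{a\in\mathcal S}(X-a),\qquad P_E=\prod_{a\in\mathcal S\cap\overline E}(X-a).
\]
Then $P_F\in F[X]$. The set $\mathcal S\cap\overline E$ is stable under $\operatorname{Gal}(\overline K/K)$, so the coefficients of $P_E$ lie in $K\cap\overline E$. As $K/E$ is purely transcendental, $K\cap\overline E=E$. Hence $P_E\in E[X]$.

Let $\omega=(\mu,z)$ be a generic point and $v=\varphi(\omega)$. Evaluation at $\omega$ extends to an embedding $\iota\colon\overline K\to\C$, and $\iota(\overline E)=\overline{\kk(\mu)}$. The root set of $\iota(P_F)$ depends only on $v$; call it $Z_F(v)$. The root set of $\iota(P_E)$ depends only on $\mu$; call it $Z_E(\mu)$. By construction,
\begin{equation}\label{eq:roots}
Z_F(v)\cap\overline{\kk(\mu)}=Z_E(\mu).
\end{equation}

\emph{3. Invariance along the fibers of $q$.}
Let $b\in Q_d$ be generic, let $A=\overline{\kk(b)}$, and let $\mu,\hat\mu\in q^{-1}(b)$ be generic points of $\R^\ell$. We claim that $Z_E(\mu)\cap A=Z_E(\hat\mu)\cap A$.

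Take $a\in Z_E(\mu)\cap A$. Clear the denominators of $P_E$ and set $X=a$. This gives a polynomial in the parameters, with coefficients in $A$, that vanishes at $\mu$. Its zero set in $q^{-1}(b)$ is semialgebraic over $A\cap\R$. The point $\mu$ has transcendence degree $\ell-d=\dim q^{-1}(b)$ over this field, so the zero set has nonempty interior in the fiber. Since $q$ is normalized, the fiber is a connected analytic manifold. The polynomial therefore vanishes on all of it, and $a\in Z_E(\hat\mu)$. The claim follows by symmetry. We denote the common set by $Z(b)$.

\emph{4. Conclusion.}
Take a generic link in a rigid component, with $b,\tilde b,v,A$ as in part~1. The field $A$ lies in the algebraic closure of each end of the link. Applying~\eqref{eq:roots} at $\omega$ and at $\tilde\omega$ gives
\[
Z(b)=Z_F(v)\cap A=Z(\tilde b).
\]
So $Z$ is constant on the $T$-class of a generic point.

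Each coordinate of $b$ is a root of $\iota(P)$, where $\iota$ extends evaluation at $\omega$. It therefore equals $\iota(a)$ for a root $a$ of $P$. By~\eqref{eq:acl}, $a$ is algebraic over $F$, so $a\in\mathcal S$. Hence every coordinate of $b$ lies in $Z_F(v)\cap A=Z(b)$.

In a $T$-class with more than one element, this applies to every element. All their coordinates then lie in one set of size at most $|\mathcal S|$. The class has at most $\max(1,|\mathcal S|)^d$ elements in each of the finitely many components of $Q_d$.
\end{proof}

\subsection{One experiment}

\begin{proof}[Proof of Theorem~\ref{thm:se}]
The steps of Algorithm~\ref{alg} define semialgebraic objects over any $\kk$, and they are effective over the real algebraic numbers. We show by induction that the following hold at the start of round $d$:
\begin{enumerate}[label=(\Alph*),itemsep=0pt,topsep=3pt]
\item the image of $q$ has dimension at most $d$;
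\item $q$ and the part of $\eta$ defined so far are sound;
\item every generic point of $\Theta^\circ$ lies in $W$ or in the domain of $\eta$;
\item the ends of a generic link either both lie in $W$, or both lie in the domain of $\eta$ and have the same value of $\eta$.
\end{enumerate}
They hold for $d=\ell$. Step~2(a) preserves them, since it discards only a set of smaller dimension and makes fibers smaller.

By Proposition~\ref{prop:finite}, Step~2(c) stops. The equality $T^{j+1}(b)=T^j(b)$ then holds at every generic $b$, so $T^*(b)$ is the whole $T$-class of such a point.

After Step~2(e), each value of $q$ is either an old value outside $Q_d$ or a value of $\kappa$. This gives~(A) for $d-1$. Step~2(e) also preserves~(C).

For~(B), the old map $q$ is sound, so $\approx$ descends to its image, and $\alpha(\lambda)\approx\beta(\lambda)$ for every link $\lambda$ with ends in $W$. Thus every point of $T^*(b)$ is equivalent to $b$. On a loose component, $s\equiv t$ implies $\alpha(s)\approx\alpha(t)$, so points with the same value of $\kappa$ are equivalent. The new values of $q$ and $\eta$ are therefore sound.

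For~(D), take a generic link with both ends in $W$. The images $b,\tilde b$ of its ends are generic. If the link lies in a rigid component, then $T^*(b)=T^*(\tilde b)$. So both ends stay in $W$, or both leave with the same value of $\eta$. Otherwise, neither the link nor its reverse lies in a rigid component. Each of $b,\tilde b$ is then either outside $Q_d$, or a generic point of the $\alpha$-image of a loose component and hence in $B$. So both ends stay in $W$.

For $d=0$, there are no loose components, and $W$ becomes empty. Thus $\eta$ is sound, is defined at all generic points, and takes the same value at the two ends of every generic link. In particular, the set $\Theta^*$ of Step~3 exists.

(i) Soundness gives one implication. Conversely, let $\mu,\tilde\mu\in\Theta^*$ be joined by links $\lambda_1,\dots,\lambda_N$ with $p_2(\lambda_i)=p_1(\lambda_{i+1})$. Since $p_1$ and $p_2$ are submersions, the set of all chains of $N$ links is a Nash manifold, and its projection to each link is a submersion. We can therefore approximate the given chain by chains of generic links. The map $\eta$ is constant along each of these, and it is continuous at $\mu$ and $\tilde\mu$. Hence $\eta(\mu)=\eta(\tilde\mu)$.

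(ii) By~(i), $\eta\circ\pi$ is constant on the fibers of $\varphi$ in $\Omega^\circ\cap\pi^{-1}(\Theta^*)$. By Lemmas~\ref{lem:input} and~\ref{lem:precise}, every Borel function of $\eta$ is identifiable. Conversely, let $h$ be identifiable. Lemma~\ref{lem:precise}, applied to $\varphi$ on $\Omega^\circ$, gives a version $h^*$ of $h$ with equal values at the ends of every link. It is constant on the classes of $\approx$, and hence on the fibers of $\eta$. Take $G=h^*\circ\sigma$ for a semialgebraic section $\sigma$ of $\eta$.
\end{proof}

\subsection{Several experiments}

\begin{proof}[Proof of Theorem~\ref{thm:me}]
Let $m=\trdeg_{\kk(\mu)}\kk(\mu,\varphi)$, which is the generic rank of $\partial\varphi/\partial z$. The ideal of relations of $\varphi$ is defined over $\kk(c)$, so also $\trdeg_{\kk(c)}\kk(c,\varphi)=m$.

(i)$\Rightarrow$(ii). Put $\psi=(c,\varphi)$. Let $Y_c$ and $Y_\psi$ be the regular loci of the real Zariski closures of the images of $c$ and $\psi$. Then $\dim Y_\psi=\dim Y_c+m$. Choose a dense open semialgebraic set $\Omega'\subset\Omega$ on which $c$ and $\psi$ are submersions to these manifolds and $\partial\varphi/\partial z$ has rank $m$.

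The projection $\psi(\Omega')\to Y_c$ is a submersion. Its $N$-fold fiber power is therefore a Nash manifold of dimension $\dim Y_c+Nm$. The map
\[
\psi_N=\bigl(c(\mu),\varphi(\mu,z_1),\dots,\varphi(\mu,z_N)\bigr)
\]
sends $\Omega'_N$ to this manifold. Its Jacobian is block triangular, with diagonal blocks of ranks $\dim Y_c,m,\dots,m$. So $\psi_N$ is a submersion at every point of $\Omega'_N$, including the points with $z_1=\dots=z_N$.

If $h$ is identifiable from $N$ experiments, it is determined by $\psi_N$. Lemma~\ref{lem:precise} gives a version $h^*$ such that $h^*\circ\pi$ is constant on every fiber of $\psi_N$. Restricting to $z_1=\dots=z_N$, we see that $h^*\circ\pi$ is constant on every fiber of $\psi$. By the same lemma, $h$ is determined by $\psi$.

(ii)$\Rightarrow$(iii). If $c$ is identifiable from $N_0\geqslant1$ experiments, then so is every function determined by $(c,\varphi)$. It remains to show that $N_0=\ell+1$ has this property. This is known for $\xi=z$~\cite{OPPS2}, and we use a dimension count in the style of~\cite{Son}.

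Let $(\mu,z_1,\dots,z_{\ell+1})$ be generic, and put $v_i=\varphi(\mu,z_i)$. The complex Zariski closure $V$ of the image of $\varphi(\mu,\cdot)$ is irreducible of dimension $m$, and its field of definition over $\kk$ is $\kk(c(\mu))$. Let $\tau$ be an automorphism of $\C$ that fixes $\kk$ and all the $v_i$. Suppose that $\tau V\ne V$. Each $v_i$ lies in $V\cap\tau V$, so its transcendence degree over $\kk(\mu,\tau\mu)$ is at most $m-1$. Then
\[
(\ell+1)m=\trdeg_{\kk(\mu)}\kk(\mu,v_1,\dots,v_{\ell+1})\leqslant\ell+(\ell+1)(m-1),
\]
which is false. So every such $\tau$ fixes $c(\mu)$, and $c(\mu)$ is a tuple from $\kk(v_1,\dots,v_{\ell+1})$. Since the point is generic, this is an identity of rational functions.

The implication (iii)$\Rightarrow$(i) is immediate.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Let $a,b$ be semialgebraic maps defined almost everywhere on $\Theta$. By Lemma~\ref{lem:norm}, we can compute a dense open set on which $a$ is continuous and $b$ is a submersion to a disjoint union of cells. Apply Lemma~\ref{lem:precise} with $n=0$. It shows that $a$ is almost everywhere a function of $b$ if and only if $a$ is constant on the fibers of $b$ in this set. Quantifier elimination decides this condition.

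Taking $a=\eta$ gives~(i) and~(ii). For~(iii), use Remark~\ref{rem:any} to compute the maps $\eta_N$ for $N\leqslant\ell+1$ experiments, and find the least $N$ such that $\eta_{\ell+1}$ is almost everywhere a function of $\eta_N$.
\end{proof}

\section{The quotient of a loose component}\label{app:collapse}

\begin{proof}[Proof of Lemma~\ref{lem:collapse}]
We construct a semialgebraic map $\gamma$ on a dense open subset of $S$, with image of dimension less than $d$, such that the classes of $\equiv$ are open in the fibers of $\gamma$.

\emph{1. Chains.}
An \emph{$N$-chain} is a sequence $(s_0,\dots,s_{2N})$ in $S$ with
\[
\alpha(s_{2i})=\alpha(s_{2i+1}),\qquad \beta(s_{2i+1})=\beta(s_{2i+2})\qquad(0\leqslant i<N).
\]
The $N$-chains form a Nash manifold, on which $s_0$ is a submersion. Let $C_N$ be the connected component containing the constant chains. Write the dimension of its image under $(s_0,s_{2N})$ as $\dim S+r_N$. On the fibers of $s_0$, the endpoint map $s_{2N}$ has rank at most $r_N$. Since $C_N$ is connected and analytic, the rank is $r_N$ outside a subset of smaller dimension.

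Extending chains by constant steps shows that $r_N$ is nondecreasing, and $r_N\leqslant\dim S$. So we can find $N\geqslant1$ with $r_N=r_{2N}=:r$. Let $R$ be an algebraic set of dimension $\dim S+r$ containing the image of $C_N$; a cylindrical decomposition provides one. Let $\delta$ bound the degrees of its equations. There is a dense open semialgebraic set $S'\subset S$ such that, for every $s\in S'$:
\begin{itemize}[itemsep=0pt,topsep=3pt]
\item the fiber $R_s=\{t\mid(s,t)\in R\}$ has dimension at most $r$;
\item the chains at which the endpoint map has rank $r$ are dense in the fiber of $C_N$ over $s$;
\item $\ker d\beta\not\subset\ker d\alpha$ at $s$.
\end{itemize}
The last condition holds on a dense open set because it holds at one point and $S$ is connected and analytic.

\emph{2. A locally invariant ideal.}
For $s\in S'$, let $I_N(s)$ be the ideal of real polynomials that vanish at the endpoints of all $N$-chains from $s$ sufficiently close to the constant chain. It is prime, being the kernel of a homomorphism to a ring of analytic germs. By analytic continuation, it is the ideal of the endpoints of the chains in any connected semialgebraic neighborhood of the constant chain in the fiber over $s$. Its dimension is therefore $r$.

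The prime ideal $I_{2N}(s)$, defined in the same way, is contained in $I_N(s)$ and has dimension at most $r_{2N}=r$. So the two are equal; call them $I(s)$.

Let $t\in S'$ be the endpoint of an $N$-chain from $s$ sufficiently close to the constant chain. Following this chain by short $N$-chains from $t$ shows that $I_{2N}(s)\subset I_N(t)$. Both ideals are prime of dimension $r$, so $I(t)=I(s)$. In particular, $I$ is locally constant along the fibers of $\alpha$ and along the fibers of $\beta$.

\emph{3. The map $\gamma$.}
Let $\gamma(s)$ be the space of polynomials of degree at most $\delta$ in $I(s)$, encoded by the matrix of the orthogonal projection onto it. This is a first-order definition, so $\gamma$ is semialgebraic and can be computed.

The equations of $R_s$ belong to $\gamma(s)$, and every polynomial in $\gamma(t)$ vanishes at $t$. Thus $\gamma(t)=\gamma(s)$ implies $t\in R_s$, and the fibers of $\gamma$ have dimension at most $r$.

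Shrink $S'$ so that $\gamma$ is Nash and has locally constant rank. By part~2,
\[
\ker d\gamma\supset\ker d\alpha+\ker d\beta\supsetneq\ker d\alpha.
\]
So the image of $\gamma$ has dimension less than $d$.

\emph{4. The classes are open in the fibers.}
Let $s\in S'$, and let $\Phi$ be the fiber of $\gamma$ through $s$. Choose a neighborhood $O\subset S'$ of $s$ on which $\gamma$ factors through both $\alpha$ and $\beta$. Then $\gamma$ is constant along every chain in $O$.

Choose an $N$-chain in $O$ from $s$ at which the endpoint map has rank $r$, and let $t$ be its endpoint. The endpoints of nearby chains from $s$ contain an $r$-dimensional submanifold through $t$. They lie in $\Phi$, which is a manifold of dimension at most $r$ near $t$. So they cover a neighborhood $O'$ of $t$ in $\Phi$.

Since $s_0$ is a submersion, every $\tilde s$ close to $s$ starts a chain in $O$ whose endpoint $\tilde t$ is close to $t$. If $\tilde s\in\Phi$, then $\tilde t\in O'$, and hence $\tilde s\equiv\tilde t\equiv s$. Every class thus meets $\Phi$ in an open set. It follows that each connected subset of $\Phi$ lies in one class.

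\emph{5. Conclusion.}
Normalize $\gamma$, shrinking $S'$ once more. Its fibers are now connected, so each lies in one class. The set $\alpha(S')$ is open and dense in $\alpha(S)$. Take a semialgebraic section $\sigma\colon\alpha(S')\to S'$ of $\alpha$, and put $\kappa=\gamma\circ\sigma$. If $\kappa(\alpha(s))=\kappa(\alpha(t))$, then $s\equiv\sigma(\alpha(s))\equiv\sigma(\alpha(t))\equiv t$.
\end{proof}

\section{Mathematical discussion of the hypotheses}\label{app:disc}

Theorem~\ref{thm:se} describes the functions common to a rational map and a coordinate projection. It fails for two arbitrary rational maps. The functions of $t\in\R$ determined by both $t^2$ and $(t-1)^2$ are the even functions of period $2$, and no semialgebraic map generates them. The next result shows that the hypotheses on the model are also needed.

\begin{prop}\label{prop:undec}
Consider models with one state, $x'=0$, $x(0)=z$, no input, and rational coefficients. No algorithm decides whether every identifiable function is almost everywhere constant, in either of the following settings:
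\begin{enumerate}[label=\textup{(\roman*)},itemsep=0pt,topsep=3pt]
\item $\Omega$ is an open box, and the output is piecewise affine with finitely many pieces, possibly discontinuous;
\item the output is polynomial, $\Omega$ is a semialgebraic set with finite fibers over an open set $\Theta\subset\R^\ell$, and ``almost all'' refers to $\ell$-dimensional measure on $\Omega$.
\end{enumerate}
\end{prop}

\begin{proof}
A counter machine has control states $1,\dots,s$, one of which is halting, and counters $c_1,\dots,c_m\in\mathbb Z_{\geqslant0}$. A step changes the control state and changes each counter by at most $1$, depending only on the control state and on which counters are zero. It is undecidable whether a given machine halts from every configuration~\cite{BBKPT}.

We use a standard affine encoding. Put $\Theta=(0,s)\times(0,1)^m$, and assign to the configuration $(i,c_1,\dots,c_m)$ the box
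\[
(i-1,i)\times\prod_{j=1}^m\bigl(2^{-c_j-1},2^{-c_j}\bigr).
\]
These boxes are disjoint and cover almost all of $\Theta$. A zero test compares a coordinate with $1/2$, and a change of a counter halves or doubles it. So there is a map $\Psi$ with finitely many affine pieces that takes the box of each non-halting configuration bijectively onto the box of its successor. Set $\Psi=0$ on the slab of the halting control state.

For~(i), take $\Omega=\Theta\times(-1,1)$, and let the output be $\mu$ for $x\leqslant0$ and $\Psi(\mu)$ for $x>0$.

For~(ii), let $\Psi_1,\dots,\Psi_p$ be the affine pieces of $\Psi$, and put $\Psi_0=\mathrm{id}$. Over the domain of the $j$-th piece, allow $z\in\{0,j\}$. By Lagrange interpolation, choose a polynomial output equal to $\Psi_j(\mu)$ at $x=j$ for $0\leqslant j\leqslant p$.

In both cases, $h$ is identifiable if and only if $h=H$ and $h=H\circ\Psi$ almost everywhere on $\Theta$ for some Borel function $H$. Suppose that the machine halts from every configuration. Induction on the halting time gives $h=H(0)$ almost everywhere on every box. Suppose instead that it does not. Let $H$ be the indicator function of the union of the boxes from which the machine never halts. Then $H=H\circ\Psi$ almost everywhere, so $H|_\Theta$ is identifiable, and it is not almost everywhere constant.
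\end{proof}

\end{document}
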